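# A quasi-polynomial approximation scheme and improved polynomial-time ratios for near-gathering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In near-gathering, $k$ agents with limited energy move in an edge-weighted graph in order to end up close to each other. Bärtschi et al. gave a $2(1-\frac1k)$-approximation for minimizing the average distance between the agents, and asked for better upper or lower bounds.

For instances of size $N$, we give a deterministic $(1+\varepsilon)$-approximation that runs in time $N^{O(\varepsilon^{-2}\log N)}$. On graphs excluding a fixed minor it becomes a PTAS. On general graphs, we achieve in polynomial time the ratio $2-\max\{t/k,\,N^{-\delta}\}$ for any constants $t$ and $\delta>0$, where $k>t$. Assuming that 3SAT on $m$ clauses has no $2^{O(m^\alpha)}$-time algorithm with $\alpha<1$, we show that the exponent $\log N$ and the dependence on $k$ are both almost optimal.

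We also study the maximum distance between the agents, when budgets are at most $b$ and agents may stop inside edges. Here an additive error of $(2-\frac1{k-1})b$ is achievable in polynomial time, while $(2-k^{\eta-1})b$ is NP-hard for every fixed $\eta\in(0,1)$.

*Keywords:* mobile agents, limited battery, gathering, approximation schemes, hardness of approximation

## 1. Introduction

Mobile agents that run on batteries may be unable to reach a common meeting point. It is then natural to ask how close together they can get. Bärtschi, Bampas, Chalopin, Das, Karousatou and Mihalák [1] introduced this question for agents on a graph.

**Near-Gathering.** The algorithms of [1] try all candidates for a single center and send every agent towards it. For the average distance this gives the ratio $2(1-\frac1k)$, and the analysis is tight: agents that are equally close to the center may be near to each other or far apart. The lower bound of [1] only excludes an FPTAS, unless P = NP, and narrowing this gap is the main open problem of that paper. A second open problem concerns additive approximation of the maximum distance. We address both.

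**Our Model.** We use the model of [1]. The graph $G=(V,E,\omega)$ is undirected and connected, with positive rational edge weights. An edge $e$ is a segment of length $\omega(e)$, and $d(x,y)$ is the shortest-path distance between points $x$ and $y$. There are $k\ge2$ centrally controlled agents, indexed by $[k]=\{1,\dots,k\}$. With *node stops* an agent must end on a node. With *arbitrary stops* it may also end inside an edge.

**Definition 1** (Near-Gathering)**.**

*Instance:* The graph $G$ and, for each agent $i$, a starting node $p_i$ and a rational budget $b_i>0$.

*Feasible solution:* A configuration $\mathbf C=(c_1,\dots,c_k)$ of permitted stopping points with $d(p_i,c_i)\le b_i$ for all $i$.

*Goals:* MinSum asks to minimize $Sum(\mathbf C)=\sum_i\sum_j d(c_i,c_j)$. MinDiam asks to minimize $Diam(\mathbf C)=\max_{i,j}d(c_i,c_j)$.

We write $N=|V|+|E|+k$ and $b=\max_i b_i$. All algorithms are deterministic, and running times omit a factor polynomial in the encoding length.

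**Related Work.** We know of no improvement on the bounds of [1] for either open problem. Choosing one point from each of several sets so as to minimize the sum of distances also arises in team formation, where a center-based algorithm gives ratio 2 [2]. For sum-of-pairs sequence alignment, the center-based ratio $2-2/k$ [3] was improved to $2-t/k$ for any fixed $t$ [4]. Our first algorithm is in the same spirit.

Our other algorithms build on methods for dense constraint satisfaction problems (CSPs). Dense Max 2-CSP has polynomial-time $N^\delta$-approximations [5]. Manurangsi and Raghavendra [6] obtain such ratios by conditioning a Sherali–Adams solution and bounding a relative entropy (see also [7]), and we use their rounding. Our approximation scheme combines exhaustive sampling [8], greedy placement [9], and distance-proportional sampling as used for metric bisection [10]. Quasi-polynomial schemes are known for free games, with additive error [11], and for *maximizing* the sum of distances in a subset of a metric space [12]. In MinSum, individual distances can be far larger than the optimum average, so additive guarantees do not suffice.

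For minor-free graphs we use the bounded VC-dimension of balls [13, 14]. Li and Parter [15] applied VC-dimension to differences of distances in planar graphs.

Our lower bound for MinSum uses the subexponential reduction of Dinur and Manurangsi [16], who proved $k^{1-o(1)}$-inapproximability of 2-CSP on $k$ variables under the Exponential Time Hypothesis (ETH). We give a short soundness analysis for the parameters that we need. Since a refutation of ETH has been announced (see [17]), we assume only the following weaker statement, which is of the kind used in [17].

> **Hypothesis (H).** There is no $\alpha<1$ such that 3SAT on $m$ clauses can be decided in time $2^{O(m^\alpha)}$.

**Our Contribution and Paper Organization.** In Section 2 we give two algorithms for MinSum. For $1\le t<k$, the first runs in time $N^{O(t)}$ and has ratio
$$\rho_t=2-\frac{t(2k-t-1)}{k(k-1)}<2-\frac tk .$$
The case $t=1$ is the bound of [1], and every larger $t$ improves it. The second has ratio $2-N^{-\delta}$ and runs in polynomial time for any fixed $\delta>0$.

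In Section 3 we obtain ratio $1+\varepsilon$ in time $N^{O(\varepsilon^{-2}\log N)}$ on all graphs, and in time $N^{O(h/\varepsilon^2)}$ on $K_h$-minor-free graphs. In particular, MinSum has a PTAS on planar graphs.

On general graphs our polynomial-time ratios still tend to 2. Section 4 shows that this is necessary under (H). For fixed $\eta\in(0,1)$, ratio $2-k^{\eta-1}$ is impossible in polynomial time, and no constant ratio below 2 is possible in time $N^{O((\log N)^{1-\eta})}$. All our MinSum results hold for node stops and for arbitrary stops.

In Section 5 we treat additive approximation of MinDiam with arbitrary stops. The best polynomial-time error was known to lie between $\frac43b$ and $2b$, unless P = NP [1]. Under the same assumption, we show that it is $(2-k^{-1+o(1)})\,b$.

## 2. Preliminaries and Minimizing the Average Distance in Polynomial Time

**Preliminaries.** For node stops, let $P=V$. For arbitrary stops, let $P$ consist of $V$ and all points $x$ with $d(p_i,x)=b_i$ for some $i$. Each agent contributes at most two points per edge, so $|P|\le N^2$. Let $R_i=\{x\in P: d(p_i,x)\le b_i\}$.

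**Lemma 1** ([1, Lemmas 1 and 5])**.** *The set $P$ is computable in polynomial time, and* MinSum *has an optimum solution in $R_1\times\dots\times R_k$.*

Throughout Sections 2 and 3 we fix such a solution $\mathbf O=(o_1,\dots,o_k)$ and write $\mathrm{OPT}=Sum(\mathbf O)$. We also fix a *median* $z^*\in\{o_1,\dots,o_k\}$, that is, one of these points that minimizes the total distance to all of them. By averaging,
$$W:=\sum_j d(z^*,o_j)\le \mathrm{OPT}/k. \tag{1}$$
We have $\mathrm{OPT}=0$ exactly when $\bigcap_iR_i\neq\emptyset$, which is easy to test. We therefore assume $\mathrm{OPT}>0$, and hence $W>0$.

**A ratio in terms of $k$.** Algorithm 1 replaces the single center by the positions of $t$ agents.

> **Algorithm 1** MinSum ($\rho_t$-apx)
>
> **Input:** An instance and an integer $1\le t<k$. **Output:** A feasible configuration.
>
> 1. For each $T\subseteq[k]$ of size $t$ and each $(c_a)_{a\in T}\in\prod_{a\in T}R_a$, place every agent $j\notin T$ on a point $c_j\in R_j$ minimizing $\sum_{a\in T}d(c_j,c_a)$.
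> 2. Return the best configuration found.

**Theorem 1** (MinSum, $\rho_t$-apx)**.** *Algorithm 1 is a $\rho_t$-approximation algorithm with running time $N^{O(t)}$. For $t=k-1$ it is exact.*

*Proof.* There are at most $(k|P|)^t$ iterations. For each $T$, let $\mathbf C^T$ be the configuration obtained when $c_a=o_a$ for all $a\in T$. Put
$$\alpha_T=\sum_{a,a'\in T}d(o_a,o_{a'}),\qquad \beta_T=\sum_{a\in T}\sum_{j\notin T}d(o_a,o_j).$$
Since $o_j\in R_j$, we have $\sum_{a\in T}\sum_{j\notin T}d(o_a,c_j)\le\beta_T$. For distinct $i,j\notin T$, the triangle inequality gives
$$d(c_i,c_j)\le\frac1t\sum_{a\in T}\big(d(c_i,o_a)+d(o_a,c_j)\big).$$
Therefore
$$Sum(\mathbf C^T)\le\alpha_T+2\beta_T+\frac{2(k-t-1)}t\beta_T=\alpha_T+\frac{2(k-1)}t\beta_T .$$
Choose $T$ uniformly at random and let $\bar d=\mathrm{OPT}/(k(k-1))$. Then $\mathbb E\alpha_T=t(t-1)\bar d$ and $\mathbb E\beta_T=t(k-t)\bar d$. Hence some $T$ satisfies
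$$Sum(\mathbf C^T)\le\big(t(t-1)+2(k-1)(k-t)\big)\bar d=\rho_t\cdot\mathrm{OPT}.$$
Finally, $\rho_{k-1}=1$. □

**A ratio in terms of $N$.** When there are many agents, a linear program does better. Let $U$ be the value found by Algorithm 1 with parameter 1. Put $\nu=\mathrm{OPT}/k^2$ and $\hat\nu=U/k^2$, so that $\nu\le\hat\nu\le2\nu$.

Fix an integer $t\ge1$ and a point $z\in P$. The program $\mathrm{LP}(z)$ has a variable $\lambda$ and, for every $S\subseteq[k]$ with $|S|\le t+1$, a probability distribution $\mu_S$ on $\prod_{i\in S}R_i$. For $S'\subseteq S$, the marginal of $\mu_S$ on $S'$ must equal $\mu_{S'}$.

Let $I,J$ be independent uniform agents, and let $X,X'$ be their positions, drawn from $\mu_{\{I,J\}}$. The program minimizes $\lambda$ subject to the linear constraints
$$\mathbb E\,d(X,X')\le\lambda,\qquad \mathbb E\,d(X,z)\le\lambda,\qquad \mathbb E\big[d(X,z)\,d(X',z)\big]\le\hat\nu^2. \tag{2}$$
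The last constraint lets us control large distances.

> **Algorithm 2** MinSum ($(2-N^{-\delta})$-apx)
>
> **Input:** An instance and an integer $t\ge1$. **Output:** A feasible configuration.
>
> 1. For each $z\in P$ such that $\mathrm{LP}(z)$ is feasible, compute an optimum solution $\mu$ and perform Steps 2 and 3.
> 2. For each $T\subseteq[k]$ with $|T|<t$ and each $\sigma$ in the support of $\mu_T$, consider placing the agents independently. Agent $i$ follows its marginal in $\mu_{T\cup\{i\}}$ conditioned on $\sigma$.
> 3. For each such product distribution, fix the agents one by one without increasing the conditional expectation of $Sum$.
> 4. Return the best configuration found.

**Theorem 2** (MinSum, $(2-N^{-\delta})$-apx)**.** *Algorithm 2 runs in time $N^{O(t)}$ and has ratio $2-2^{-12}N^{-512/t}$. Consequently, for every fixed $\delta>0$,* MinSum *has a polynomial-time $(2-N^{-\delta})$-approximation.*

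*Proof.* The programs have size $N^{O(t)}$, and the expectations in Step 3 are sums over pairs of agents. This gives the running time.

Consider $z=z^*$. By (1), the distributions concentrated on $\mathbf O$ are feasible with $\lambda=\nu$. So the computed solution has $\lambda\le\nu$.

*Conditioning.* For $0\le\ell\le t$, let $T$ be a sequence of $\ell$ independent uniform agents, independent of $I$ and $J$. Define the conditional entropy
$$\mathrm{Ent}_\ell=H(x_I\mid I,T,x_T),$$
where the positions $x_I,x_T$ are drawn from $\mu_{T\cup\{I\}}$. These numbers lie in $[0,\ln|P|]$. Thus we can fix $\ell<t$ with $\mathrm{Ent}_\ell-\mathrm{Ent}_{\ell+1}\le(\ln|P|)/t$.

We compare two distributions of $(T,I,J,x_T,X,X')$. Under $\mathcal D$, the positions $x_T$, $X=x_I$ and $X'=x_J$ are drawn jointly from $\mu_{T\cup\{I,J\}}$. Under $\mathcal D'$, we draw $(T,I,J,x_T)$ in the same way, and then draw $X$ and $X'$ independently from their conditional marginals. The relative entropy of these distributions is a conditional mutual information:
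$$\mathrm{KL}(\mathcal D\,\|\,\mathcal D')=\mathrm{Ent}_\ell-\mathrm{Ent}_{\ell+1}\le(\ln|P|)/t. \tag{3}$$
The output has value at most $k^2\,\mathbb E_{\mathcal D'}d(X,X')$. Indeed, the terms with $I\ne J$ give an average of the expected costs in Step 2, and those with $I=J$ are nonnegative.

*Savings.* Let $\psi=d(X,z)+d(X',z)-d(X,X')$ be the amount saved by not routing through $z$. The triangle inequality gives
$$0\le\psi\le2\min\{d(X,z),d(X',z)\}.$$
By (2), it follows that $\mathbb E_{\mathcal D}\psi^2\le4\hat\nu^2\le16\nu^2$.

The quantity $a=\mathbb E\,d(X,z)=\mathbb E\,d(X',z)\le\nu$ is the same under both distributions, and
$$\mathbb E_{\mathcal D'}d(X,X')=2a-\mathbb E_{\mathcal D'}\psi. \tag{4}$$
If $a\le\frac34\nu$, the ratio is at most $\frac32$ and we are done. Otherwise $\mathbb E_{\mathcal D}\psi\ge2a-\nu\ge\nu/2$.

Let $p$ and $q$ be the probabilities of the event $\psi\ge\nu/4$ under $\mathcal D$ and $\mathcal D'$, respectively. By Cauchy–Schwarz,
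$$\nu/4\le\mathbb E_{\mathcal D}\big[\psi\,\mathbf 1_{\psi\ge\nu/4}\big]\le4\nu\sqrt p,$$
so $p\ge1/256$. By (3) and the data-processing inequality,
$$\frac{\ln|P|}t\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\ge p\ln\frac pq-p .$$
Hence $q\ge|P|^{-256/t}/(256e)$. This gives $\mathbb E_{\mathcal D'}\psi\ge q\nu/4\ge2^{-12}N^{-512/t}\nu$, and (4) yields the claimed ratio.

For the consequence, take $t=\lceil1024/\delta\rceil$. The ratio is then at most $2-N^{-\delta}$ whenever $N\ge2^{24/\delta}$. Smaller instances are solved exhaustively. □

## 3. Minimizing the Average Distance up to a Factor $1+\varepsilon$

We now place the agents one at a time. Ideally, agent $i$ would minimize its total distance to the agents already placed and to $o_{i+1},\dots,o_k$. We estimate the unknown second part from a sample, and we try all possible samples.

Let $s\ge1$ be an integer. A *guess* consists of

- a point $z\in P$;
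- pairs $(a_1,y_1),\dots,(a_s,y_s)\in[k]\times(P\setminus\{z\})$;
- a scale $\hat W\in\{q\,d(z,y)/s:\ y\in P,\ q\in[ks]\}$.

A guess defines the estimates
$$\hat F_i(x)=(k-i)\,d(x,z)+\frac{\hat W}s\sum_{\ell:\,a_\ell>i}\frac{d(x,y_\ell)-d(x,z)}{d(y_\ell,z)} .$$

> **Algorithm 3** MinSum ($(1+\varepsilon)$-apx)
>
> **Input:** An instance and an integer $s\ge1$. **Output:** A feasible configuration.
>
> 1. For each guess, and for $i=1,\dots,k$ in this order, choose $c_i\in R_i$ minimizing $\sum_{j<i}d(c_i,c_j)+\hat F_i(c_i)$.
> 2. Return the best configuration found.

The running time is $N^{O(s)}$. For the analysis, put $w_a=d(z^*,o_a)$, and let $\pi$ be the distribution on agents with $\pi(a)=w_a/W$. For $i\in[k]$ and $x\in P$, define a function on the support of $\pi$ by
$$g_{i,x}(a)=\mathbf 1_{a>i}\cdot\frac{d(x,o_a)-d(x,z^*)}{w_a}.$$
By the triangle inequality its values lie in $[-1,1]$, however far $x$ is from $z^*$. For independent samples $a_1,\dots,a_s$ from $\pi$, let
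$$D_i=\max_{x\in P}\Big|\frac1s\sum_{\ell=1}^s g_{i,x}(a_\ell)-\mathbb E_\pi\, g_{i,x}\Big| .$$

**Lemma 2.** *The output of Algorithm 3 has value at most $\big(1+\frac4s+4\max_i\mathbb E D_i\big)\mathrm{OPT}$.*

*Proof.* Fix a sample with $\sum_iD_i\le k\max_i\mathbb ED_i$. Consider the guess with this sample, $z=z^*$ and $y_\ell=o_{a_\ell}$. Since $\max_aw_a\le W\le k\max_aw_a$, we can choose its scale so that $|\hat W-W|\le W/s$.

The function to be estimated is
$$F_i(x):=\sum_{j>i}d(x,o_j)=(k-i)\,d(x,z^*)+W\,\mathbb E_\pi\, g_{i,x}.$$
The equality also accounts for agents with $w_j=0$, because they have $o_j=z^*$. Comparing with the definition of $\hat F_i$, we get
$$|\hat F_i(x)-F_i(x)|\le W\big(\tfrac1s+D_i\big)\qquad\text{for all }x\in P. \tag{5}$$

Let $\mathbf C^i=(c_1,\dots,c_i,o_{i+1},\dots,o_k)$ and $f_i(x)=\sum_{j<i}d(x,c_j)+F_i(x)$. The point $o_i$ was available when $c_i$ was chosen. Applying (5) to both points gives
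$$Sum(\mathbf C^i)-Sum(\mathbf C^{i-1})=2\big(f_i(c_i)-f_i(o_i)\big)\le4W\big(\tfrac1s+D_i\big).$$
We sum over $i$. The claim follows from $\mathbf C^0=\mathbf O$ and $kW\le\mathrm{OPT}$. □

**Theorem 3** (MinSum, QPTAS)**.** *For every $\varepsilon\in(0,1]$,* MinSum *has a $(1+\varepsilon)$-approximation algorithm with running time $N^{O(\varepsilon^{-2}\log N)}$.*

*Proof.* Each $D_i$ is the maximum of $2|P|$ centered random variables $Z$. By Hoeffding's lemma, each of them satisfies $\mathbb Ee^{\theta Z}\le e^{\theta^2/(2s)}$. Jensen's inequality gives
$$\mathbb ED_i\le\frac{\ln(2|P|)}\theta+\frac\theta{2s}\qquad\text{for all }\theta>0.$$
The best choice of $\theta$ yields $\mathbb ED_i\le\sqrt{2\ln(2|P|)/s}$. For $s=\lceil128\,\varepsilon^{-2}\ln(2|P|)\rceil$, both $1/s$ and $\mathbb ED_i$ are at most $\varepsilon/8$. Now apply Lemma 2. □

In particular, no constant ratio above 1 is NP-hard unless NP has quasi-polynomial-time algorithms. If $G$ excludes a fixed minor, the sample size need not depend on $N$.

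**Theorem 4** (MinSum, PTAS on minor-free graphs)**.** *For every $h\ge4$ and $\varepsilon\in(0,1]$,* MinSum *on edge-weighted $K_h$-minor-free graphs has a $(1+\varepsilon)$-approximation algorithm with running time $N^{O(h/\varepsilon^2)}$.*

The *pseudo-dimension* of a class of real functions is the largest $q$ for which there are arguments $u_1,\dots,u_q$ and thresholds $\theta_1,\dots,\theta_q$ such that every subset of $[q]$ equals $\{\ell:g(u_\ell)\le\theta_\ell\}$ for some $g$ in the class. We use two known facts.

- **(F1)** In an unweighted $K_h$-minor-free graph, the family of all balls, with all centers and radii, has VC-dimension at most $h-1$ [14, Theorem 4].
- **(F2)** Take a finite class of $[-1,1]$-valued functions of pseudo-dimension at most $q$, where $q\ge1$, and $s$ independent samples from any distribution. The expected maximum deviation between sample mean and true mean is $O(\sqrt{q/s})$, with an absolute constant [18, Theorems 2.6.7 and 2.14.1].

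*Proof.* (Theorem 4). We show that, for each $i$, the class $\{g_{i,x}:x\in P\}$ has pseudo-dimension at most $h-1$. The theorem then follows from (F2) and Lemma 2 with $s=O(h/\varepsilon^2)$.

Let agents $u_1,\dots,u_q$ and thresholds $\theta_1,\dots,\theta_q$ be as in the definition. As the class is finite, we may take the thresholds to be rational. Every $u_\ell$ exceeds $i$, since otherwise all functions of the class vanish on it.

Subdivide $G$ at the points of $P$. For each $\ell$, attach a new leaf $v_\ell$ to $o_{u_\ell}$ by an edge of length $M-\theta_\ell w_{u_\ell}$. Here $M$ is a positive integer large enough to make all these lengths positive. For $x\in P$,
$$g_{i,x}(u_\ell)\le\theta_\ell\iff d(x,v_\ell)\le d(x,z^*)+M .$$
Hence balls shatter $\{v_1,\dots,v_q\}$.

Scale all lengths to integers and subdivide the edges into unit edges. Attaching leaves and subdividing edges create no $K_h$ minor. By (F1), $q\le h-1$. □

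## 4. Hardness of Minimizing the Average Distance

In this section we show that, under (H), Theorems 1 and 3 are almost best possible.

**Theorem 5.** *Assume (H), and fix $\eta,\varepsilon\in(0,1)$. No deterministic algorithm for* MinSum *achieves*

*(a) ratio $2-k^{\eta-1}$ in polynomial time, or*

*(b) ratio $2-\varepsilon$ in time $N^{O((\log N)^{1-\eta})}$.*

*This holds for both kinds of stops, even with unit edge weights and unit budgets.*

We first describe a graph in which each agent chooses a label by moving (Lemma 3). We then distribute the clauses of a formula among the agents (Lemmas 4 and 5). Labels will be partial assignments, and many agreeing pairs of agents will yield an almost satisfying assignment.

**Reduction.** A *label system* consists of disjoint nonempty sets $\Sigma_1,\dots,\Sigma_k$ and a symmetric compatibility relation between labels from different sets. For $\Lambda\in\{1,2\}$, we define an instance $G_\Lambda$ that is modeled on the construction in [1, Theorem 5].

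*Nodes:* There are nodes $p_1,\dots,p_k$, one node for each label, and a hub.

*Edges:* A *spoke* of weight 1 joins $p_i$ to each label in $\Sigma_i$. A *link* of weight $\Lambda$ joins each compatible pair of labels. Further links of weight $\Lambda$ join the hub to all labels.

*Agents:* Agent $i$ starts on $p_i$ with budget 1.

Agent $i$ is confined to the star formed by its spokes. Given a feasible configuration, let $\tau_i=d(p_i,c_i)\in[0,1]$, and let $\sigma_i\in\Sigma_i$ be a label whose spoke contains $c_i$.

**Lemma 3.** *For $i\ne j$ we have $d(c_i,c_j)\ge\Lambda$. If $\sigma_i$ and $\sigma_j$ are incompatible, then*
$$d(c_i,c_j)\ge\min\{2\Lambda,\ \Lambda+2-|\tau_i-\tau_j|\}.$$

*Proof.* A shortest path from $c_i$ to $c_j$ traverses at least one link. If it traverses two, its length is at least $2\Lambda$. Otherwise its only link joins a compatible pair in $\Sigma_i\times\Sigma_j$, and the rest of the path lies in the two stars.

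If $\sigma_i$ and $\sigma_j$ are incompatible, we may assume by symmetry that the end of this link in $\Sigma_i$ differs from $\sigma_i$. The length is then at least $(1+\tau_i)+\Lambda+(1-\tau_j)$. □

For $1\le r<k$, let $\mathcal H$ be the set of all graphs of minimum degree at least $r$ whose node set is a nonempty subset of $[k]$. We have $1\le|\mathcal H|\le2^{k^2}$. A set $A\subseteq[k]$ *splits* a node $v$ of $H\in\mathcal H$ if $v$ has neighbors in two different components of $H[A\cap V(H)]$.

The next lemma counts merging components, in the manner of uniqueness arguments in percolation theory [19].

**Lemma 4.** *Let $X_1,X_2,\dots$ be independent and uniform on $[k]$. For every $H\in\mathcal H$,*
$$\sum_{\ell\ge0}\ \sum_{v\in V(H)}\Pr\big[\{X_1,\dots,X_\ell\}\text{ splits }v\big]\le\frac{k\,|V(H)|}r .$$

*Proof.* As $\ell$ grows, follow the number of components of the subgraph of $H$ induced by the nodes drawn so far. This number rises, by one, only when a node is drawn for the first time and before all its neighbors. For a given node $v$ this has probability $1/(\deg v+1)$. So the expected number of rises is at most $|V(H)|/r$.

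The number of components starts at zero and stays nonnegative, so there are no more falls than rises. A fall occurs whenever $X_{\ell+1}$ is split by $\{X_1,\dots,X_\ell\}$. The expected number of such steps is the left-hand side divided by $k$. □

We use the quasi-linear PCP theorem [20, 21] in the form stated in [16, Theorem 6]. There are constants $\Delta\in\mathbb N$ and $\gamma\in(0,1)\cap\mathbb Q$ for which any 3-CNF formula with $m_0$ clauses can be mapped in polynomial time to a 3-CNF formula $\phi$ with these properties:

- $\phi$ has $m\le m_0(\log m_0)^{O(1)}$ clauses, and each variable occurs in at most $\Delta$ of them.
- If the input is satisfiable, so is $\phi$.
- Otherwise, every assignment violates more than $\gamma m$ clauses of $\phi$.

We will give each clause $C$ of $\phi$ to a set $A_C\subseteq[k]$ of agents. For a variable $x$, let $A_x$ be the union of the sets $A_C$ over the clauses containing $x$.

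Call $C$ *bad* for a node $v$ of $H\in\mathcal H$ if $A_C$ contains no neighbor of $v$, or if $A_x$ splits $v$ for some variable $x$ of $C$.

**Lemma 5.** *There is a constant $\xi\in(0,1]$ with the following property. If $1\le r<k$ and $k^2\le\xi m$, then in time $2^{O(k^2)}m^{O(1)}$ we can find sets $A_C$ such that*

*(i) each agent belongs to $O(m/r)$ of the sets;*

*(ii) every $H\in\mathcal H$ has a node for which at most $\gamma m$ clauses are bad.*

*Proof.* Let $L=\lceil16k/(\gamma r)\rceil=O(k/r)$. Independently for each clause $C$, choose $\ell_C$ uniformly from $\{L+1,\dots,2L\}$. Let $A_C$ be the set of agents obtained in $\ell_C$ independent uniform draws. Then $\Pr[i\in A_C]\le2L/k$.

Let $Y_{C,H}$ be the fraction of nodes of $H$ for which $C$ is bad. The set $A_C$ misses all neighbors of a given node with probability at most
$$(1-r/k)^L\le k/(rL)\le\gamma/16 .$$
The set $A_x$ results from $\sum_{C\ni x}\ell_C$ independent draws, and this sum takes each value with probability at most $1/L$. By Lemma 4, the expected fraction of nodes split by $A_x$ is at most $k/(rL)\le\gamma/16$. A clause has at most three variables, so $\mathbb EY_{C,H}\le\gamma/4$.

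The value $Y_{C,H}$ depends only on the choices for the at most $3\Delta$ clauses that share a variable with $C$. Greedy coloring partitions the clauses into $\chi=9\Delta^2$ classes $K$, within each of which these dependency sets are disjoint. Define
$$\Phi=\frac1{\chi|\mathcal H|}\sum_{H,K}\ \prod_{C\in K}\frac{1+Y_{C,H}}{1+\gamma/4}\ +\ \frac1k\sum_{i}\ \prod_C\frac{1+\mathbf 1_{i\in A_C}}{1+2L/k}.$$
Each product has independent nonnegative factors of expectation at most 1. Hence $\mathbb E\Phi\le2$.

We fix the choices clause by clause, never increasing the conditional expectation of $\Phi$. The factors remain independent under this conditioning. The expectation of each factor can be computed by enumerating $k^{O(L)}=2^{O(k\log k)}$ outcomes. Within the stated time we obtain sets with $\Phi\le2$.

We have $2^y\le1+y$ for $y\in[0,1]$, and $1+y\le2^{2y}$ for $y\ge0$. Thus $\Phi\le2$ implies, for all $i$, $H$ and $K$,
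$$\sum_C\mathbf 1_{i\in A_C}\le\frac{4Lm}k+\log_2(2k),\qquad \sum_{C\in K}Y_{C,H}\le\frac{\gamma|K|}2+k^2+\log_2(2\chi).$$
The first bound gives (i), since $k\le m/r$. Summing the second over all classes gives $\sum_CY_{C,H}\le\gamma m$ if $\xi$ is small enough. Averaging over the nodes of $H$ gives (ii). □

*Proof.* (Theorem 5). Take the sets from Lemma 5, with $k$ and $r$ to be chosen below. As in [16], the labels of agent $i$ are the assignments to $\{x:i\in A_x\}$ that satisfy all clauses $C$ with $i\in A_C$. Two labels are compatible if they agree on their common variables. We also give each agent a dummy label that is compatible with nothing.

By Lemma 5(i) and $k\le m/r$, the instance $G_1$ has size $N=2^{O(m/r)}$. It can be built in time $2^{O(k^2+m/r)}m^{O(1)}$.

$\Rightarrow$ Suppose that $\phi$ is satisfiable. Let each agent move to its restriction of one satisfying assignment. All pairs of agents are then at distance 1, so $\mathrm{OPT}\le k(k-1)$.

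$\Leftarrow$ Suppose that every assignment violates more than $\gamma m$ clauses. Take any feasible configuration $\mathbf C$. Let $Q$ be the graph on $[k]$ in which $i$ and $j$ are adjacent if $\sigma_i$ and $\sigma_j$ are compatible. We claim that no $H\in\mathcal H$ is a subgraph of $Q$.

Assume that $H$ is such a subgraph, and let $v$ be its node from Lemma 5(ii). No agent in $H$ has the dummy label. For each variable $x$, the value $\sigma_i(x)$ is constant on every component of $H[A_x\cap V(H)]$. So if $A_x$ contains a neighbor of $v$ and does not split $v$, all neighbors of $v$ in $A_x$ give $x$ the same value. Assign this value to $x$, and set all other variables arbitrarily.

If $C$ is not bad for $v$, then $A_C$ contains a neighbor $i$ of $v$, and our assignment agrees with $\sigma_i$ on all variables of $C$. It therefore satisfies $C$. At most $\gamma m$ clauses are violated, a contradiction. This proves the claim.

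By the claim, we can empty $Q$ by repeatedly deleting a node of degree less than $r$. So $Q$ has at most $(r-1)(k-1)$ edges. By Lemma 3, adjacent agents are at distance at least 1, and all other pairs are at distance at least 2. Hence
$$Sum(\mathbf C)\ge2k(k-1)-2|E(Q)|>\Big(2-\frac{2r}k\Big)k(k-1).$$
An algorithm with ratio at most $2-2r/k$ therefore distinguishes the two cases.

It remains to choose the parameters. We may assume that $m$ is large, so that the conditions of Lemma 5 hold in both settings.

For (a), take $k=\lceil m^{1/3}\rceil$ and $r=\lfloor k^\eta/2\rfloor$. The total running time is $2^{O(m^{2/3}+m^{1-\eta/3})}$.

For (b), take $\beta=\frac12-\frac\eta8$, $k=\lceil m^\beta\rceil$ and $r=\lfloor\varepsilon k/2\rfloor$. Then $\log N=O(m^{1-\beta})$, and the total running time is
$$2^{O(m^{2\beta}+m^{(1-\beta)(2-\eta)})}=2^{O(m^{1-\eta/4})}.$$

Since $m\le m_0(\log m_0)^{O(1)}$, either bound contradicts (H). □

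## 5. Additive Approximation and Conclusion

We have shown that MinSum has an approximation scheme that runs in quasi-polynomial time in general, and in polynomial time on graphs excluding a fixed minor. Under (H), its best polynomial-time ratio as a function of $k$ is $2-k^{-1+o(1)}$. We leave open whether $2-\omega(1)/k$ is achievable in polynomial time, and whether planar graphs admit a scheme with running time $f(\varepsilon)N^{O(1)}$.

We finish with the second question of [1]. For MinDiam, leaving all agents in place has additive error at most $2b$. By [1, Theorem 8], this is essentially optimal for node stops, unless P = NP. For arbitrary stops, that theorem only excludes errors below $\frac43b$. We show that stopping inside edges does allow an improvement on $2b$, but only by a vanishing fraction of $b$.

**Theorem 6** (MinDiam, additive apx)**.** *Consider* MinDiam *with arbitrary stops.*

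*(a) There is a polynomial-time algorithm with additive error at most $(2-\frac1{k-1})\,b$.*

*(b) Fix $\eta\in(0,1)$. Unless P = NP, no deterministic polynomial-time algorithm has additive error at most $(2-k^{\eta-1})\,b$ for all sufficiently large $k$. This holds even with unit budgets and edge weights in $\{1,2\}$. In particular, it excludes the error $(2-\varepsilon)b$ for every fixed $\varepsilon>0$.*

*Proof.* (Upper bound). For each agent $i$, compute a reachable point $q_i$ that minimizes $\max_jd(q_i,p_j)$. This takes polynomial time for the following reason. On an edge, each $d(\cdot,p_j)$ is the minimum of two linear functions. So the objective is piecewise linear, with breakpoints among $O(k^2)$ intersection points, and the reachable part of the edge consists of at most two closed intervals.

Let $(o_1,\dots,o_k)$ be an optimum MinDiam solution, with diameter $D$. Since $o_i$ is a candidate for $q_i$,
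$$\max_jd(q_i,p_j)\le\max_j\big(d(o_i,o_j)+d(o_j,p_j)\big)\le D+b .$$

Put $\lambda_i=\frac{i-1}{k-1}b$. Agent $i$ follows a shortest path to $q_i$ for a distance of $\min\{\lambda_i,d(p_i,q_i)\}$ and stops at a point $c_i$. This move is feasible, and it gives $d(p_i,c_i)\le\lambda_i$ and $d(c_i,q_i)\le b-\lambda_i$. For $j<i$,
$$d(c_i,c_j)\le d(c_i,q_i)+d(q_i,p_j)+d(p_j,c_j)\le D+2b-(\lambda_i-\lambda_j)\le D+\Big(2-\frac1{k-1}\Big)b .$$

(Lower bound). Zuckerman [22] proved that approximating maximum clique in $n$-node graphs within $n^{1-\zeta}$ is NP-hard for every fixed $\zeta>0$. Let $F$ be an $n$-node graph with clique number $\kappa$. Cliques of bounded size can be found exhaustively, so we may assume that $\kappa$ is large.

For each $k=2,\dots,n$, form the label system in which every $\Sigma_i$ is a copy of $V(F)$. Two labels are compatible if they are copies of adjacent, and hence distinct, nodes. Run the supposed algorithm on $G_2$.

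Consider $k=\kappa$ and put $\theta=k^{\eta-1}$. Moving the agents to the nodes of a maximum clique gives diameter 2. So the algorithm returns a configuration of diameter at most $4-\theta$.

By Lemma 3, agents with incompatible labels are at distance at least $4-|\tau_i-\tau_j|$. Therefore any two agents with $|\tau_i-\tau_j|<\theta$ have compatible labels. Cover $[0,1]$ by $\lfloor1/\theta\rfloor+1\le2/\theta$ half-open intervals of length $\theta$. One interval contains $\tau_i$ for at least $k\theta/2=\kappa^\eta/2$ agents, and their labels form a clique in $F$.

We try all $k$ and all intervals, and return the largest clique found. This approximates maximum clique within $2\kappa^{1-\eta}\le2n^{1-\eta}$, which is at most $n^{1-\eta/2}$ for large $n$. Hence P = NP. □
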